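# WEAK\* EXTENSIBILITY WITHOUT WEAK\* SEQUENTIAL COMPACTNESS AND EXACT NORMAL CONE CALCULUS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

A Banach space is *$w^*$-extensible* if every weak\* null sequence of functionals on any of its closed subspaces has a subsequence that extends to a weak\* null sequence on the whole space. Mordukhovich and Wang observed that weak\* sequential compactness of the dual ball implies this property. We prove, with no additional set-theoretic axioms, that the converse is false even for spaces not containing $\ell^1$. We also prove that the product of two $w^*$-extensible spaces need not be $w^*$-extensible. Finally, we show that $w^*$-extensibility characterizes the target spaces for which the exact formula for limiting normals to inverse images holds for all strictly differentiable, restrictively metrically regular mappings.

2020 Mathematics Subject Classification: 46B26, 46B50, 49J52, 49J53, 03E05.

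**1. Introduction and preliminaries.** The limiting normals, subgradients, and coderivatives of variational analysis are weak\* limits of *sequences* of linear functionals. To transfer them from a subspace to the ambient space, one has to extend a whole sequence without losing its convergence. Mordukhovich and Wang [12] isolated the property needed for this. A closed subspace $L$ of a Banach space $X$ is *$w^*$-extensible in $X$* if every weak\* null sequence in $L^*$ has a subsequence whose terms admit extensions forming a weak\* null sequence in $X^*$. Following Wang, Zhao, and Qian [16], the space $X$ itself is called *$w^*$-extensible* if all its closed subspaces are $w^*$-extensible in it.

By [12, Proposition 3.5], one has the implication

$$\mathbb B_{X^*}\ \text{is weak* sequentially compact}\quad\Longrightarrow\quad X\ \text{is $w^*$-extensible}. \tag{1.1}$$

Indeed, arbitrary Hahn–Banach extensions then converge along a subsequence, and one subtracts their limit. The basic question about $w^*$-extensible spaces is whether (1.1) can be reversed.

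There is substantial evidence in favor of the converse. Castillo, González, and Papini [4] proved it for duals of separable spaces. They also proved it when $X$ has a closed subspace $L$ such that both $L$ and $X/L$ have weak\* sequentially compact dual balls, which rules out examples of the kind considered by Hagler and Sullivan [8]. Correa's generalization [5] of Sobczyk's theorem assumes a weak\* monolithic dual ball and so stays within the scope of (1.1). Martínez-Cervantes and Rodríguez [10] found conditions on $X/L$ that make an individual subspace $L$ $w^*$-extensible. As far as we know, the published literature leaves the converse of (1.1) open.

We answer this question in the negative in ZFC. Our main result, Corollary 4.6, states that *there are Banach spaces $Y$ and $Y'$ of density continuum such that*

- *neither space contains $\ell^1$, and neither has a weak\* sequentially compact dual ball;*
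- *both spaces are $w^*$-extensible;*
- *the product $Y\times Y'$ is not $w^*$-extensible.*

Spaces without $\ell^1$ whose dual balls are not weak\* sequentially compact go back to Hagler and Odell [7] and Haydon [9]. As in those works, we destroy the convergence of every subsequence of one sequence of functionals by a tree-like family of subsets of $\mathbb N$. The additional difficulty is to control all bounded sequences in the dual space and all subspaces on which they vanish in the limit. We arrange that the nonconvergent part of any such sequence lies, along a subsequence, in the weak\* closed linear span of the cluster points of the sequence. This part annihilates the subspace in question and can be subtracted.

Section 2 constructs the required families of sets. It starts from the base tree of Balcar, Pelant, and Simon [1] and uses their device of assigning distinct nodes to continuum many requirements. Section 3 associates a Banach space with each family. Copies of $\ell^1$ are removed there by the interpolation method of Davis, Figiel, Johnson, and Pełczyński [6]. Section 4 proves the extension theorem and the result on products. Section 5 shows that the $w^*$-extensibility assumption in the normal cone calculus of [12] is necessary.

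All spaces are real, $\mathbb B_X$ is the closed unit ball of $X$, and $\mathbb N=\{1,2,\dots\}$. The cardinal $\mathfrak c$ of the continuum is identified with the set of smaller ordinals; its cofinality is uncountable. For $A,B\subset\mathbb N$, we write $A\subset^*B$ and say that $B$ *almost contains* $A$ if $A\setminus B$ is finite. Two sets are *comparable* if one almost contains the other, and *almost disjoint* if their intersection is finite. The symbols $\lim_B$ and $\lim_{\mathcal U}$ denote limits as $n\to\infty$ along an infinite set $B$ and along an ultrafilter $\mathcal U$. Every decreasing sequence of infinite sets has an infinite set almost contained in all its terms.

A family of infinite subsets of $\mathbb N$ is *dense* if every infinite set almost contains one of its members. It is *open* if it contains every infinite set almost contained in one of its members. A family *refines* another if each member of the first is almost contained in a member of the second. We abbreviate "maximal almost disjoint" to MAD. We use the following result from [1]; see also [3, Section 6].

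**THEOREM 1.1.** *There are a regular uncountable cardinal $\mathfrak h$ and MAD families $\mathcal H_\alpha$, $\alpha<\mathfrak h$, such that $\bigcup_{\alpha<\mathfrak h}\mathcal H_\alpha$ is dense and every intersection of fewer than $\mathfrak h$ open dense families is open and dense. In particular, fewer than $\mathfrak h$ MAD families always have a common MAD refinement.*

For a set $\Gamma$, we give $\mathbb R^\Gamma$ the pointwise topology and pointwise multiplication, and we identify a subset $S\subset\Gamma$ with its characteristic function $1_S$. The *closed* absolutely convex hull in $\mathbb R^\Gamma$ is denoted by $\operatorname{aco}$. A class $\mathcal S$ of subsets of $\Gamma$ is a *Vapnik–Chervonenkis* (VC) *class* if the finite sets $F\subset\Gamma$ all of whose subsets have the form $F\cap S$, $S\in\mathcal S$, have bounded size. The *dual class* of $\mathcal S$ consists of the sets $\{S\in\mathcal S\mid\gamma\in S\}$, $\gamma\in\Gamma$. A class is *laminar* if any two of its members are nested or disjoint. Clearly, laminar classes and closures of VC classes are VC. The following facts are standard; see [15], [11, Chapter 10], and [13, Chapter 6].

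**THEOREM 1.2.** (i) *A class is VC if and only if its dual class is VC. If $\mathcal S$ and $\mathcal S'$ are VC, then so is $\{S\cap S'\mid S\in\mathcal S,\ S'\in\mathcal S'\}$.*

(ii) *If $\mathcal S$ is VC and $\varepsilon>0$, then there is $N\in\mathbb N$ such that every convex combination of members of $\mathcal S$ is uniformly within $\varepsilon$ of an average of $N$ members of $\mathcal S$, repetitions allowed.*

Assertion (ii) is the uniform law of large numbers of [15], applied to the dual class and to a finitely supported probability on $\mathcal S$.

**2. Admissible families of sets.** A sequence $\nu=(\nu_n)$ of nonnegative countably additive measures on $\mathbb N$ is called *diffuse* if $\nu_n(\mathbb N)\le1$ and $\max_k\nu_n(k)\to0$, where $\nu_n(k):=\nu_n(\{k\})$. A set $A$ is *$\nu$-null* if $\nu_n(A)\to0$. Finite sets are $\nu$-null, and subsequences of diffuse sequences are diffuse.

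Fix a diffuse sequence $\nu$, a family $\mathcal F$ of infinite sets, an infinite set $B$, and $q>0$. A *$q$-packing* for $(\mathcal F,B)$ consists of pairwise almost disjoint sets $t_1,\dots,t_m\in\mathcal F$, $m\ge0$, and an infinite set $B'\subset B$ such that each $\lim_{B'}\nu_n(t_j)$ exists and exceeds $q$. Necessarily $m\le1/q$. A packing with the largest possible $m$ is called *maximal*. For a maximal packing,

$$\limsup\nolimits_{B'}\nu_n(t)\le q\quad\text{whenever $t\in\mathcal F$ is almost disjoint from }t_1,\dots,t_m. \tag{2.1}$$

**LEMMA 2.1.** *Let $\nu$ be diffuse, and let $\mathcal F$ be an almost disjoint family. Then the following families are open and dense:*

(i) *the infinite $\nu$-null sets;*

(ii) *the infinite sets $B$ such that $\lim_B\nu_n(t)$ exists for every $t\in\mathcal F$.*

**PROOF.** Openness is clear. For (i), diffuseness and the summability of each $\nu_n$ give $\sigma(k):=\sup_n\nu_n(k)\to0$. Hence every infinite set has an infinite subset $A$ with $\sum_{k\in A}\sigma(k)<\infty$. This set is $\nu$-null by dominated convergence.

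For (ii), start with any infinite $B_0$, and let $B_l$ be the infinite set in a maximal $(1/l)$-packing for $(\mathcal F,B_{l-1})$. Take an infinite $B$ almost contained in every $B_l$. If $t\in\mathcal F$ occurs in one of these packings, then $\lim_B\nu_n(t)$ exists. Otherwise the limit is zero by (2.1). $\square$

Along a dense family, no sequence of distinct point masses can converge. The next theorem shows that diffuse sequences can be made to behave in the opposite way.

**THEOREM 2.2.** *There is a dense family $\mathcal T$, any two members of which are comparable or almost disjoint, such that every diffuse sequence $\nu$ has a subsequence along which $\nu_n(t)$ converges for all $t\in\mathcal T$.*

**PROOF.** A *task* is a triple $\tau=(\nu,E,q)$ with $\nu$ diffuse, $E\subset\mathbb N$, and $q>0$. There are $\mathfrak c$ tasks. We define MAD families $\mathcal B_\alpha$ and $\mathcal A_\alpha$ by recursion on $\alpha<\mathfrak h$. Let $\mathcal B_\alpha$ be a common MAD refinement of $\mathcal H_\alpha$ and all $\mathcal A_\beta$, $\beta<\alpha$, and put

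$$\mathcal B_\alpha(\tau):=\Big\{b\in\mathcal B_\alpha\ \Big|\ b\subset^*E,\ \limsup_n\nu_n(b)>q\Big\}. \tag{2.2}$$

By a recursion of length at most $\mathfrak c$, choose *distinct* sets $b_\tau\in\mathcal B_\alpha(\tau)$ for all tasks with $|\mathcal B_\alpha(\tau)|=\mathfrak c$. Obtain $\mathcal A_\alpha$ from $\mathcal B_\alpha$ by replacing each $b_\tau$, where $\tau=(\nu,E,q)$, with a MAD family on $b_\tau$ consisting of $\nu$-null sets. This is possible by Lemma 2.1(i). Define

$$\mathcal T_\alpha:=\bigcup_{\beta\le\alpha}(\mathcal B_\beta\cup\mathcal A_\beta),\qquad \mathcal T:=\bigcup_{\alpha<\mathfrak h}\mathcal T_\alpha. \tag{2.3}$$

Each family in the construction refines all preceding ones. Thus a member of a later family is either almost contained in, or almost disjoint from, any given member of an earlier one. Every member of $\mathcal H_\alpha$ almost contains a member of $\mathcal B_\alpha$, so $\mathcal T$ is dense.

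Fix a diffuse sequence $\nu$ and rationals $0<p<q$. Say that $t$ *cuts* an infinite set $B$ if

$$\liminf\nolimits_B\nu_n(t)<p,\qquad \limsup\nolimits_B\nu_n(t)>q. \tag{2.4}$$

The sets cut by no member of $\mathcal T$ form an open family. It suffices to prove that this family is dense, since we can then intersect over all pairs $p<q$. Suppose, to the contrary, that every infinite subset of some infinite set $B$ is cut by a member of $\mathcal T$.

Take a maximal $q$-packing $t_1,\dots,t_m,B'$ for $(\mathcal T,B)$. If $t\in\mathcal T$ cuts a subset of $B'$, then $t$ is comparable with some $t_j$ by (2.1). The first inequality in (2.4) excludes $t_j\subset^*t$, so $t\subset^*t_j$. Consequently, there are an index $j$ and an infinite $B''\subset B'$ such that every infinite subset of $B''$ is cut by some $t\in\mathcal T$ with $t\subset^*t_j$. Otherwise, $m$ successive reductions of $B'$ would produce an infinite set that is not cut at all.

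Put $E:=t_j$. Replace $\nu$ by its subsequence indexed by $B''$, relabeled so that $B''=\mathbb N$. We have the following two properties.

(a) If $s,t\in\mathcal T$ are almost contained in $E$, and if $\lim_M\nu_n(s)>q$ and $\limsup_M\nu_n(t)>q$ for some infinite $M$, then $s\cap t$ is infinite. Otherwise, replacing $t_j$ with $s,t$ would give a larger packing.

(b) For every infinite $M$ and every $\alpha<\mathfrak h$, some $t\in\mathcal T\setminus\mathcal T_\alpha$ with $t\subset^*E$ cuts $M$. Indeed, Lemma 2.1(ii) and Theorem 1.1 let us first shrink $M$ so that $\nu_n$ converges along $M$ on every member of $\mathcal T_\alpha$.

We now construct infinite sets $M_\sigma$ and members $t_\sigma\subset^*E$ of $\mathcal T$, indexed by finite binary words. Put $M_\emptyset:=\mathbb N$. Given $M_\sigma$, choose $t_\sigma$ that cuts it, and choose $M_{\sigma0},M_{\sigma1}\subset M_\sigma$ with

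$$\lim\nolimits_{M_{\sigma0}}\nu_n(t_\sigma)<p,\qquad \lim\nolimits_{M_{\sigma1}}\nu_n(t_\sigma)>q. \tag{2.5}$$

Some $\mathcal T_\beta$ contains $E$ and all $t_\sigma$. Put $\alpha:=\beta+1$ and $\tau:=(\nu,E,q)$. For $r\in\{0,1\}^{\mathbb N}$, take an infinite $M_r$ almost contained in $M_\sigma$ for every initial segment $\sigma$ of $r$. By (b), it is cut by some $t_r\in\mathcal T\setminus\mathcal T_\alpha$ with $t_r\subset^*E$. Let $b_r$ be the member of $\mathcal B_\alpha$ that almost contains $t_r$. Then $b_r\subset^*E$ and $\limsup_{M_r}\nu_n(b_r)>q$, so $b_r\in\mathcal B_\alpha(\tau)$.

If $r$ extends $\sigma1$, then $b_r\cap t_\sigma$ is infinite by (a), and hence $b_r\subset^*t_\sigma$. If $r$ extends $\sigma0$, then (2.5) excludes $b_r\subset^*t_\sigma$. Thus the sets $b_r$ are distinct, and a set $b_\tau$ was selected at stage $\alpha$.

Choose $M$ with $\lim_M\nu_n(b_\tau)>q$, and let $t\in\mathcal T\setminus\mathcal T_\alpha$ with $t\subset^*E$ cut $M$. By (a), $t\cap b_\tau$ is infinite. The member of $\mathcal A_\alpha$ that almost contains $t$ is therefore one of the $\nu$-null sets that replaced $b_\tau$. Hence $\nu_n(t)\to0$, contradicting (2.4). $\square$

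Next we thin out $\mathcal T$ so that single members can be detected by pairs of ultrafilters. Let $\Phi$ be the set of all maps $k:\mathbb N\to\mathbb N$ with $k(n)\to\infty$. These are exactly the finite-to-one maps.

**DEFINITION 2.3.** A family $\mathbf A=(A_\xi)_{\xi<\mathfrak c}$ of infinite subsets of $\mathbb N$ is *admissible* if the following conditions hold.

(A1) Any two of the sets $A_\xi$ are comparable or almost disjoint.

(A2) Every infinite set almost contains some $A_\xi$.

(A3) Every diffuse sequence has a subsequence converging on all the sets $A_\xi$.

(A4) For every at most countable family $(k_i)_{i\in I}$ in $\Phi$ with pairwise almost disjoint ranges, there is $\delta<\mathfrak c$ with the following property. If $i\in I$, $\xi\ge\delta$, and $A_\xi\subset^*k_i(\mathbb N)$, then there are free ultrafilters $\mathcal U,\mathcal V$ on $\mathbb N$ such that

$$k_i^{-1}(A_\xi)\in\mathcal U\setminus\mathcal V,\qquad k_j^{-1}(A_\eta)\in\mathcal U\iff k_j^{-1}(A_\eta)\in\mathcal V\quad\text{for all }(j,\eta)\ne(i,\xi). \tag{2.6}$$

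All four conditions are preserved when each $A_\xi$ is changed by a finite set.

**THEOREM 2.4.** *There are admissible families $\mathbf A=(A_\xi)$ and $\mathbf A'=(A'_\xi)$ such that every $A_\xi\triangle A'_\xi$ is finite and the following holds.*

(A5) *For every infinite $E\subset\mathbb N$ and every finite $F\subset\mathbb N$, there is $\xi$ with $A_\xi\subset E$ and $A'_\xi=A_\xi\cup F$.*

**PROOF.** Enumerate as $(f_\xi,F_\xi)$, $\xi<\mathfrak c$, all pairs consisting of a map in $\Phi$ and a finite subset of $\mathbb N$. For each infinite $E$, fix a free ultrafilter $\mathcal U_E$ containing $E$. Suppose that $A_\eta$ has been chosen for all $\eta<\xi$. Let $\mathfrak B_\xi$ be the algebra of subsets of $\mathbb N$ generated by the sets $f_\gamma^{-1}(A_\eta)$ with $\gamma,\eta<\xi$. It has fewer than $\mathfrak c$ elements.

Let $\mathcal T$ be given by Theorem 2.2. By density, $f_\xi(\mathbb N)$ contains $\mathfrak c$ pairwise almost disjoint sets, each differing from a member of $\mathcal T$ by a finite set. For fixed $\gamma$ and $E$, at most one of them has its inverse image under $f_\gamma$ in $\mathcal U_E$. We can therefore choose one of them as $A_\xi$ so that

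$$f_\gamma^{-1}(A_\xi)\notin\mathcal U_E\qquad\text{for all $\gamma<\xi$ and all infinite }E\in\mathfrak B_\xi. \tag{2.7}$$

Put $A'_\xi:=A_\xi\cup F_\xi$. Conditions (A2) and (A5) follow from the enumeration, while (A1) and (A3) are inherited from $\mathcal T$.

To check (A4) for $\mathbf A$, choose $\delta<\mathfrak c$ such that every $k_i$ equals some $f_\gamma$ with $\gamma<\delta$. Let $\xi\ge\delta$ and $A_\xi\subset^*k_i(\mathbb N)$. The set $E:=k_i^{-1}(A_\xi)$ is infinite and belongs to $\mathfrak B_\eta$ for every $\eta>\xi$. By (2.7), the ultrafilter $\mathcal U:=\mathcal U_E$ contains no set $k_j^{-1}(A_\eta)$ with $\eta>\xi$. Nor does it contain $k_j^{-1}(A_\xi)$ for $j\ne i$, since these sets are finite.

Consider the members of $\mathcal U\cap\mathfrak B_\xi$, the cofinite sets, and the complements of all sets $k_j^{-1}(A_\eta)$ with $j\in I$ and $\eta\ge\xi$. Together they have the finite intersection property. Indeed, finitely many members of $\mathcal U\cap\mathfrak B_\xi$ have an infinite intersection $E'\in\mathfrak B_\xi$, and by (2.7) the ultrafilter $\mathcal U_{E'}$ contains $E'$ and all the sets of the other two kinds. Let $\mathcal V$ be an ultrafilter containing this whole collection. It is free, agrees with $\mathcal U$ on $\mathfrak B_\xi$, and contains no set $k_j^{-1}(A_\eta)$ with $\eta\ge\xi$. This proves (2.6). Thus $\mathbf A$ is admissible, and so is $\mathbf A'$. $\square$

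For an admissible family and an infinite set $E$, define the *cones*

$$C(E):=\{\xi<\mathfrak c\mid A_\xi\subset^*E\},\qquad C_\eta:=C(A_\eta). \tag{2.8}$$

Almost disjoint sets have disjoint cones. By (A1), the cones $C_\eta$ form a laminar class.

**LEMMA 2.5.** *For every infinite $E$ and every $\delta<\mathfrak c$, there is $\eta$ with $A_\eta\subset^*E$ and $C_\eta\cap[0,\delta)=\emptyset$.*

**PROOF.** By (A2), $E$ almost contains $\mathfrak c$ pairwise almost disjoint sets $A_\eta$. Their cones are disjoint, so fewer than $\mathfrak c$ of them meet $[0,\delta)$. $\square$

**3. Construction of the spaces.** We begin with a compactness lemma. It is close to known facts in model theory, see [14, Corollary 2.14] and [2], and we include the short proof.

**LEMMA 3.1.** *Let $\mathcal S$ be a nonempty VC class on $\Gamma$. Then $\operatorname{aco}\mathcal S$ is sequentially compact. Each of its elements is a uniform limit of linear combinations of members of the closure of $\mathcal S$.*

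**PROOF.** We may assume that $\mathcal S$ is closed and contains $0$. Let $(S_n)$ be a sequence in $\mathcal S$. Since the dual class is VC, there is $d$ such that, for any $n_1<\dots<n_d$, some word in $\{0,1\}^d$ is not of the form $(S_{n_1}(\gamma),\dots,S_{n_d}(\gamma))$. By Ramsey's theorem, the same word is omitted for all increasing $d$-tuples from some infinite set $B$. A divergent sequence of zeros and ones contains every finite word as a subsequence. Hence $(S_n)$ converges along $B$.

For $\varepsilon>0$, take $N$ from Theorem 1.2(ii). The set $P_\varepsilon$ of differences of two averages of $N$ members of $\mathcal S$ is compact and sequentially compact. Every absolutely convex combination of members of $\mathcal S$ is a difference of two convex combinations. Therefore the compact set $P_\varepsilon+2\varepsilon[-1,1]^\Gamma$ contains $\operatorname{aco}\mathcal S$. This gives the approximation statement. It also shows that each sequence in $\operatorname{aco}\mathcal S$ has a subsequence whose upper and lower limits differ by at most $4\varepsilon$ at every point. Diagonalization completes the proof. $\square$

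Fix an admissible family $\mathbf A$. For $k\in\mathbb N$, define $\chi_k\in\{0,1\}^{\mathfrak c}$ by

$$\chi_k(\xi)=1\iff k\in A_\xi. \tag{3.1}$$

Extend this to a continuous map $p\mapsto\chi_p$ on the space $\beta\mathbb N$ of ultrafilters, so that $\chi_p(\xi)=1$ exactly when $A_\xi\in p$.

Let $\mathcal C$ be the closure in $\{0,1\}^{\mathfrak c}$ of $\{C_\eta\mid\eta<\mathfrak c\}\cup\{\emptyset,\mathfrak c\}$. The pairs of sets that are nested or disjoint form a closed set, so $\mathcal C$ is laminar and hence stable under finite intersections. Each $C\in\mathcal C$ satisfies the closed condition

$$\xi\in C\ \Longrightarrow\ C_\xi\subset C. \tag{3.2}$$

Define the compact sets

$$\begin{aligned}
G&:=\{C\cap[0,\beta)\mid C\in\mathcal C,\ \beta\le\mathfrak c\},\\
H&:=\{\chi_pg\mid p\in\beta\mathbb N\setminus\mathbb N,\ g\in G\},\\
D&:=\{\chi_pg\mid p\in\beta\mathbb N,\ g\in G\}=H\cup\bigcup_{k\in\mathbb N}\chi_kG,\qquad \Delta:=\operatorname{aco}D.
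\end{aligned} \tag{3.3}$$

By (A1), the class $\{\chi_p\mid p\in\beta\mathbb N\setminus\mathbb N\}$ has a laminar dual class. Theorem 1.2(i) therefore shows that $G$, $H$, and each $\chi_kG$ are VC. The set $G$ is stable under products. Thus multiplication by any member of $G$ preserves both $\operatorname{aco}G$ and $\Delta$.

**LEMMA 3.2.** *For every $y\in\Delta$, there is a signed Radon measure $\mu$ on $\beta\mathbb N\times G$ with $\|\mu\|\le1$ and $y(\xi)=\int\chi_p(\xi)g(\xi)\,d\mu(p,g)$ for all $\xi$. Consequently,*

$$y=h+\sum_{k=1}^\infty\nu(k)\chi_kg_k \tag{3.4}$$

*with $h\in\operatorname{aco}H$, $g_k\in\operatorname{aco}G$, and a nonnegative measure $\nu$ on $\mathbb N$ of mass at most one.*

**PROOF.** The functions with such an integral representation form a compact absolutely convex set containing $D$. To obtain (3.4), split $\mu$ over $(\beta\mathbb N\setminus\mathbb N)\times G$ and the sets $\{k\}\times G$, and put $\nu(k):=|\mu|(\{k\}\times G)$. $\square$

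We now apply the construction of [6] in its dual form. Let $Q:=[-1,1]^{\mathfrak c}$ and

$$\Delta_m:=2^m\Delta\cap2^{-m}Q,\qquad K:=\Big\{\sum_{m=1}^\infty\lambda_my_m\ \Big|\ y_m\in\Delta_m,\ \sum_m\lambda_m^2\le1\Big\}. \tag{3.5}$$

These series converge uniformly. The set $K$ is absolutely convex. It is also compact, being a continuous image of $(\mathbb B_{\ell^2},\text{weak})\times\prod_m\Delta_m$. Moreover, $\frac12\Delta\subset K\subset Q$. For $k\in A_\xi$, we have

$$1_{\{\xi\}}=\chi_k1_{[0,\xi+1)}-\chi_k1_{[0,\xi)}\in4K. \tag{3.6}$$

Let $c_{00}$ be the space of finitely supported functions on $\mathfrak c$, with unit vectors $e_\xi$. Define $Y(\mathbf A)$ as its completion in the norm

$$\|a\|:=\sup_{y\in K}\langle y,a\rangle,\qquad \langle y,a\rangle:=\sum_\xi y(\xi)a(\xi). \tag{3.7}$$

We identify a functional $y\in Y(\mathbf A)^*$ with the function $\xi\mapsto\langle y,e_\xi\rangle$. By the bipolar theorem, the dual ball is then exactly $K$. On bounded sets, the weak\* topology is the pointwise topology. For $x\in Y(\mathbf A)$, put $x(\xi):=\langle1_{\{\xi\}},x\rangle$.

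**THEOREM 3.3.** *Let $\mathbf A$ be admissible, and let $Y:=Y(\mathbf A)$. Then the following hold.*

(i) *The space $Y$ has density $\mathfrak c$. If $x\in Y$ and $y\in Y^*$ satisfy $y(\xi)x(\xi)=0$ for all $\xi$, then $\langle y,x\rangle=0$.*

(ii) *The ball $\mathbb B_{Y^*}$ is not weak\* sequentially compact.*

(iii) *The space $Y$ contains no isomorphic copy of $\ell^1$.*

**PROOF.** (i) The vectors $e_\xi$ span a dense subspace and are $1/4$-separated by (3.6), so the density is $\mathfrak c$. Multiplication by $1_{[0,\beta)}$ preserves $K$ and hence defines a contractive projection $P_\beta$ on $Y$. The map $\beta\mapsto P_\beta x$ is norm continuous on $[0,\mathfrak c]$ for $x\in c_{00}$, and therefore for all $x\in Y$. Also $(P_{\xi+1}-P_\xi)x=x(\xi)e_\xi$. Under the stated assumption, transfinite induction gives $\langle y,P_\beta x\rangle=0$ for all $\beta\le\mathfrak c$.

(ii) The sequence $(\chi_k/2)$ lies in $K$. Given an infinite $B$, split it into two infinite parts and choose $A_\xi$ almost contained in one of them. Then $\chi_k(\xi)$ diverges along $B$.

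(iii) It suffices to show that every sequence $a_n\in c_{00}$ with $\|a_n\|<1$ has a weakly Cauchy subsequence. Put $|a|_D:=\sup_{d\in D}|\langle d,a\rangle|$. The linear functionals on $c_{00}$ dominated by the seminorm

$$a\mapsto\inf\{2^{-m}\|b\|_{\ell^1}+2^m|a-b|_D\mid b\in c_{00}\} \tag{3.8}$$

are precisely the members of $\Delta_m$. Since $\Delta_m\subset K$, the Hahn–Banach theorem shows that this seminorm is at most $\|a\|$. Hence there are $b_{n,m}\in c_{00}$ with

$$\|b_{n,m}\|_{\ell^1}\le2^m,\qquad |a_n-b_{n,m}|_D\le2^{-m}. \tag{3.9}$$

Let $\mathcal S$ be one of the countably many classes $H,\chi_1G,\chi_2G,\dots$. The functions $d\mapsto2^{-m}\langle d,b_{n,m}\rangle$ on $\mathcal S$ belong to the absolutely convex hull of its dual class. By Lemma 3.1 and diagonalization, we may assume that $\langle d,b_{n,m}\rangle$ converges as $n\to\infty$ for every $m$ and every $d\in D$. By (3.9), so does $\langle d,a_n\rangle$.

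Since $|a_n|_D\le2$, Lemma 3.2 and dominated convergence show that $\langle y,a_n\rangle$ converges for every $y\in\Delta$. Finally, the linear span of $\Delta$ is norm dense in $Y^*$, because the tail $\sum_{m>M}\lambda_my_m$ of a series in (3.5) has norm at most $(\sum_{m>M}\lambda_m^2)^{1/2}$. Thus $(a_n)$ is weakly Cauchy. $\square$

**4. Weak\* extensibility.** We keep the notation of Section 3. Unless stated otherwise, convergence of functions on $\mathfrak c$ is pointwise, and subsequences are relabeled by $\mathbb N$. We first show that diffuse combinations of the functions $\chi_k$ cause no loss of sequential compactness.

**LEMMA 4.1.** *Let $\nu$ be diffuse, and let $g_{n,k}\in\operatorname{aco}G$. Then the sequence $d_n:=\sum_k\nu_n(k)\chi_kg_{n,k}$ has a convergent subsequence.*

**PROOF.** By (A3), assume that $s(\xi):=\lim_n\nu_n(A_\xi)$ exists for every $\xi$. By (A1), the pseudometric

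$$\rho(\xi,\eta):=\lim_n\nu_n(A_\xi\triangle A_\eta) \tag{4.1}$$

is well defined. It equals $|s(\xi)-s(\eta)|$ for comparable sets and $s(\xi)+s(\eta)$ for almost disjoint sets.

By Ramsey's theorem, every sequence $(\xi_j)$ has a subsequence along which $s(\xi_j)$ converges and the sets $A_{\xi_j}$ are either pairwise comparable or pairwise almost disjoint. In the second case, $\sum_js(\xi_j)\le1$. In both cases, the subsequence is $\rho$-Cauchy. Thus $\rho$ is totally bounded, and there is a countable $\rho$-dense set $\Lambda\subset\mathfrak c$.

For $\eta\in\Lambda$, the functions $d_n^\eta:=\sum_{k\in A_\eta}\nu_n(k)g_{n,k}$ belong to $\operatorname{aco}G$. By Lemma 3.1, we may assume that they converge for every $\eta\in\Lambda$. The estimate

$$|d_n(\xi)-d_n^\eta(\xi)|\le\nu_n(A_\xi\triangle A_\eta) \tag{4.2}$$

now shows that $(d_n(\xi))$ is Cauchy for every $\xi$. $\square$

The next proposition isolates the nonconvergent part of countably many sequences in $\Delta$ simultaneously.

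**PROPOSITION 4.2.** *Let $y_{n,m}\in\Delta$ for $n,m\in\mathbb N$. After passing to a subsequence in $n$, there are a set $I\subset\mathbb N$, maps $k_i\in\Phi$, $i\in I$, with pairwise almost disjoint ranges, functions $g_{m,i}\in\operatorname{aco}G$, and numbers $\theta_{m,i}\ge0$ with $\sum_i\theta_{m,i}\le1$, such that for every $m$ the sequence*

$$y_{n,m}-\sum_{i\in I}\theta_{m,i}\chi_{k_i(n)}g_{m,i} \tag{4.3}$$

*converges as $n\to\infty$.*

**PROOF.** By Lemma 3.2, write

$$y_{n,m}=h_{n,m}+\sum_k\nu_{n,m}(k)\chi_kg_{n,m,k}. \tag{4.4}$$

Put $w_n(k):=\sum_m2^{-m}\nu_{n,m}(k)$, so that $\sum_kw_n(k)\le1$. Successively choose $k_i(n)$ to maximize $w_n$ on $\mathbb N\setminus\{k_1(n),\dots,k_{i-1}(n)\}$. For all $n,m,N$, we then have

$$\nu_{n,m}(k)\le2^m/N\qquad\text{whenever }k\notin\{k_1(n),\dots,k_N(n)\}. \tag{4.5}$$

By Lemma 3.1 and diagonalization, assume that each $(h_{n,m})_n$ converges, that each $(k_i(n))_n$ is eventually constant or tends to infinity, and that

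$$\nu_{n,m}(k_i(n))\to\theta_{m,i},\qquad g_{n,m,k_i(n)}\to g_{m,i}\in\operatorname{aco}G\qquad(m,i\in\mathbb N). \tag{4.6}$$

Then $\sum_i\theta_{m,i}\le1$. After a further extraction, we may also assume that $\sum_{i\le n}|\nu_{n,m}(k_i(n))-\theta_{m,i}|\le1/n$ for $m\le n$.

Split the series in (4.4) as $a_{n,m}+d_{n,m}$, where $a_{n,m}$ consists of the terms with $k\in\{k_1(n),\dots,k_n(n)\}$. For $n\ge m$ and every $\xi$,

$$\begin{aligned}
&\Big|a_{n,m}(\xi)-\sum_{i=1}^\infty\theta_{m,i}\chi_{k_i(n)}(\xi)g_{m,i}(\xi)\Big|\\
&\qquad\le\frac1n+\sum_{i\le n}\theta_{m,i}\big|g_{n,m,k_i(n)}(\xi)-g_{m,i}(\xi)\big|+\sum_{i>n}\theta_{m,i}.
\end{aligned} \tag{4.7}$$

The right-hand side tends to zero by dominated convergence. By (4.5), the weights in $d_{n,m}$ form a diffuse sequence for each $m$. Lemma 4.1 and diagonalization therefore let us assume that every $(d_{n,m})_n$ converges.

Let $I$ be the set of indices with $k_i(n)\to\infty$. The sum $\sum_{i\notin I}\theta_{m,i}\chi_{k_i(n)}g_{m,i}$ converges, since each of its terms is eventually constant and the weights are summable. This proves the convergence of (4.3).

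Finally, extract once more, choosing the $n$th term so that the numbers $k_i(n)$ with $i\in I$, $i\le n$, exceed all the numbers $k_j(l)$ with $j\in I$, $j\le l<n$. Then all the numbers $k_i(n)$ with $i\in I$ and $n\ge i$ are distinct. Hence the ranges of the maps $k_i$, $i\in I$, are pairwise almost disjoint. $\square$

We can now prove the extension theorem.

**THEOREM 4.3.** *Let $\mathbf A$ be admissible, and let $L$ be any closed subspace of $Y:=Y(\mathbf A)$. Every weak\* null sequence in $\mathbb B_{L^*}$ has a subsequence that extends to a weak\* null sequence in $6\mathbb B_{Y^*}$. In particular, $Y$ is $w^*$-extensible.*

**PROOF.** Let $v_n\in\mathbb B_{L^*}$ be weak\* null, and take Hahn–Banach extensions $y_n\in K$. Write $y_n=\sum_m\lambda_{n,m}y_{n,m}$ as in (3.5). We may assume that $\lambda_{n,m}\to\lambda_m$ for every $m$. Then $\sum_m\lambda_m^2\le1$ and, since $|y_{n,m}|\le2^{-m}$,

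$$y_n-\sum_m\lambda_my_{n,m}\to0\quad\text{uniformly on }\mathfrak c. \tag{4.8}$$

Apply Proposition 4.2 to $2^{-m}y_{n,m}$, and put $f_{m,i}:=2^m\theta_{m,i}g_{m,i}$. After relabeling,

$$y_{n,m}=z_{n,m}+\sum_{i\in I}\chi_{k_i(n)}f_{m,i}, \tag{4.9}$$

where $(z_{n,m})_n$ converges for each $m$. For fixed $m$, the series converges uniformly in both $n$ and $\xi$. No further relabeling will be made. Let $\delta$ be given by (A4) for $(k_i)_{i\in I}$.

*Step 1: choice of the subsequence.* Define infinite sets $\mathbb N=B_0\supset B_1\supset\cdots$ as follows. If $i\notin I$, put $B_i:=B_{i-1}$. If $i\in I$, use Lemma 2.5 to choose $\eta_i$ with

$$A_{\eta_i}\subset^*k_i(B_{i-1}),\qquad C_{\eta_i}\cap[0,\delta)=\emptyset, \tag{4.10}$$

and put $B_i:=B_{i-1}\cap k_i^{-1}(A_{\eta_i})$. Take an infinite set $B$ almost contained in every $B_i$. For each $i\in I$,

$$k_i(n)\in A_{\eta_i}\qquad\text{for all large }n\in B. \tag{4.11}$$

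The cones $C_{\eta_i}$ are pairwise disjoint, because the maps $k_i$ have almost disjoint ranges. Define

$$u_{n,m}:=\sum_{i\in I}\chi_{k_i(n)}f_{m,i}1_{C_{\eta_i}}. \tag{4.12}$$

Since $C_{\eta_i}\in G$ and $\sum_i\theta_{m,i}\le1$, we have $u_{n,m}\in2^m\Delta$.

*Step 2: the corrections are bounded.* Fix $i\in I$ and $\xi\in C_{\eta_i}$. By (4.10), $\xi\ge\delta$ and $A_\xi\subset^*k_i(\mathbb N)$. Take $\mathcal U,\mathcal V$ as in (2.6). The number

$$\lim\nolimits_{\mathcal U}\chi_{k_j(n)}(\eta)-\lim\nolimits_{\mathcal V}\chi_{k_j(n)}(\eta)$$

equals one for $(j,\eta)=(i,\xi)$ and zero otherwise. Consequently, (4.9) gives the following identity of functions on $\mathfrak c$:

$$\lim\nolimits_{\mathcal U}y_{n,m}-\lim\nolimits_{\mathcal V}y_{n,m}=f_{m,i}(\xi)1_{\{\xi\}}\qquad(m\in\mathbb N). \tag{4.13}$$

In particular, $|f_{m,i}(\xi)|\le2\cdot2^{-m}$. As the cones are disjoint, it follows that $u_{n,m}\in2\Delta_m$. Hence

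$$u_n:=\sum_m\lambda_mu_{n,m}\in2K. \tag{4.14}$$

*Step 3: the corrections annihilate $L$.* With $i,\xi,\mathcal U,\mathcal V$ as in Step 2, put $\gamma:=\sum_m\lambda_mf_{m,i}(\xi)$. By (4.8), (4.12), and (4.13),

$$\lim\nolimits_{\mathcal U}y_n-\lim\nolimits_{\mathcal V}y_n=\gamma1_{\{\xi\}},\qquad u_n(\xi)=\gamma\chi_{k_i(n)}(\xi). \tag{4.15}$$

Both limits are weak\* cluster points of $(y_n)$, so they vanish on $L$. For $x\in L$, we obtain $\gamma x(\xi)=0$ and hence $u_n(\xi)x(\xi)=0$. Outside the union of the cones, $u_n(\xi)=0$. Theorem 3.3(i) now gives $\langle u_n,x\rangle=0$. Thus $y_n-u_n$ is still an extension of $v_n$.

*Step 4: convergence.* By (4.9) and (4.12),

$$(y_{n,m}-u_{n,m})(\xi)=z_{n,m}(\xi)+\sum_{i\in I:\ \xi\notin C_{\eta_i}}\chi_{k_i(n)}(\xi)f_{m,i}(\xi). \tag{4.16}$$

If $\xi\notin C_{\eta_i}$, then by (A1) the set $A_{\eta_i}$ is either almost contained in $A_\xi$ or almost disjoint from it. By (4.11), $\chi_{k_i(n)}(\xi)$ is then eventually constant along $B$. Hence (4.16) converges along $B$ for all $m$ and $\xi$. Its absolute value is at most $3\cdot2^{-m}$.

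Together with (4.8), this shows that $y_n-u_n\in3K$ converges along $B$ pointwise, and therefore weak\*, to some $z\in3K$. Since $(v_n)$ is weak\* null, $z$ vanishes on $L$. The functionals $y_n-u_n-z$, $n\in B$, are the required extensions. $\square$

Finite changes of the sets $A_\xi$ do not affect admissibility. They do affect the corrections $u_n$, and this is what fails in a product. To prove it, we need a local description of functionals. The space $\{0,1\}^{\mathbb N}$ of subsets of $\mathbb N$ carries the product topology.

**LEMMA 4.4.** *Let $\mathbf A$ be admissible, and let $y\in Y(\mathbf A)^*$. Consider the infinite sets $E$ for which there is a continuous function $\varphi:\{0,1\}^{\mathbb N}\to\mathbb R$ with*

$$\varphi(\emptyset)=0,\qquad y(\xi)=\varphi(A_\xi)\quad\text{for all }\xi\in C(E). \tag{4.17}$$

*These sets form an open dense family.*

**PROOF.** The family is open for any function $y$ on $\mathfrak c$. Let $W$ be the set of bounded functions for which it is also dense. Then $W$ is a linear space.

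Moreover, $W$ is closed under uniform limits. Indeed, let $y_j\in W$ converge uniformly to $y$. For densely many $E$, all the $y_j$ have representations (4.17) on $C(E)$. The representing functions converge uniformly on the closure of $\{A_\xi\mid\xi\in C(E)\}\cup\{\emptyset\}$, and their limit has a continuous extension by the Tietze theorem.

Each $g=C\cap[0,\beta)\in G$ is constant on $C(E)$ for densely many $E$. For $\beta<\mathfrak c$, this follows from Lemma 2.5. For $\beta=\mathfrak c$ and a given infinite $E$, either $C\cap C(E)=\emptyset$, or some $\xi\in C$ satisfies $A_\xi\subset^*E$. In the latter case, $C(A_\xi)\subset C$ by (3.2). Since $\chi_k(\xi)$ is the $k$th coordinate of $A_\xi$, we conclude that $\chi_kG\subset W$.

If $p$ is a free ultrafilter and $E\notin p$, then $\chi_p$ vanishes on $C(E)$. Hence $H\subset W$. By the approximation statement in Lemma 3.1, $W$ contains $\operatorname{aco}H$ and each $\chi_k\operatorname{aco}G$. The uniformly convergent series (3.4) and (3.5) now give $\Delta\subset W$ and $K\subset W$. $\square$

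**THEOREM 4.5.** *Let $\mathbf A$ and $\mathbf A'$ be as in Theorem 2.4. Let $e_\xi$ and $e'_\xi$ be the unit vectors of $Y:=Y(\mathbf A)$ and $Y':=Y(\mathbf A')$. Then the closed linear span $L$ of the vectors $(e_\xi,e'_\xi)$, $\xi<\mathfrak c$, is not $w^*$-extensible in $Y\times Y'$.*

**PROOF.** Let $\chi_k$ and $\chi'_k$ be the functionals (3.1) for the two families. The restrictions $v_k:=(\chi_k,-\chi'_k)|_L$ are bounded. They are weak\* null because each $A_\xi\triangle A'_\xi$ is finite. Suppose that, along an infinite set $B$, they have weak\* null extensions $(z_k,z'_k)$. Evaluation at $(e_\xi,e'_\xi)$ shows that

$$w_k:=\chi_k-z_k=\chi'_k+z'_k\qquad(k\in B) \tag{4.18}$$

as functions on $\mathfrak c$. Thus $w_k$ belongs to both dual spaces.

The cones $C(E)$ are the same for the two families. Applying Lemma 4.4 countably many times, we find an infinite $E\subset B$ and continuous functions $\varphi_k,\varphi'_k$ vanishing at $\emptyset$ such that

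$$w_k(\xi)=\varphi_k(A_\xi)=\varphi'_k(A'_\xi)\qquad(k\in B,\ \xi\in C(E)). \tag{4.19}$$

Let $F\subset\mathbb N$ be finite. By (A5), there are $\xi_N$ with $A_{\xi_N}\subset E\setminus\{1,\dots,N\}$ and $A'_{\xi_N}=A_{\xi_N}\cup F$. Letting $N\to\infty$ in (4.19) gives $\varphi'_k(F)=\varphi_k(\emptyset)=0$. Since finite sets are dense in $\{0,1\}^{\mathbb N}$, each $\varphi'_k$ vanishes identically. Hence every $w_k$ vanishes on $C(E)$.

Pick $\xi\in C(E)$. By (4.18), $z_k(\xi)=1$ for the infinitely many $k\in A_\xi\cap B$. This contradicts the weak\* convergence of $z_k$ to zero. $\square$

Theorems 2.4, 3.3, 4.3, and 4.5 together give the main result.

**COROLLARY 4.6.** *There are, in ZFC, $w^*$-extensible Banach spaces $Y$ and $Y'$ of density $\mathfrak c$ such that neither contains $\ell^1$, neither has a weak\* sequentially compact dual ball, and $Y\times Y'$ is not $w^*$-extensible.*

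**5. Applications to generalized differential calculus.** We return to the setting in which $w^*$-extensibility arose. For a subset $\Omega$ of a Banach space $Z$, a point $z\in\Omega$, and $\varepsilon\ge0$, the set of *$\varepsilon$-normals* is

$$\widehat N_\varepsilon(z;\Omega):=\Big\{z^*\in Z^*\ \Big|\ \limsup_{u\to z,\ u\in\Omega}\frac{\langle z^*,u-z\rangle}{\|u-z\|}\le\varepsilon\Big\}. \tag{5.1}$$

The *limiting normal cone* $N(\bar z;\Omega)$ consists of the weak\* limits of sequences $z_j^*\in\widehat N_{\varepsilon_j}(z_j;\Omega)$ with $\varepsilon_j\downarrow0$ and $z_j\to\bar z$ in $\Omega$.

A mapping $f:X\to Z$ is *restrictively metrically regular* (RMR) around $\bar x$ if there is $\mu>0$ such that $\operatorname{dist}(x;f^{-1}(z))\le\mu\|f(x)-z\|$ for all $x$ near $\bar x$ and all $z\in f(X)$ near $f(\bar x)$. The first-order limiting calculus of [12] rests on the formula

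$$N(\bar x;f^{-1}(\Omega))=\nabla f(\bar x)^*N(f(\bar x);\Omega\cap f(X)). \tag{5.2}$$

It is proved there under a $w^*$-extensibility assumption, which we now show to be necessary.

**THEOREM 5.1.** *For a closed subspace $L$ of a Banach space $Z$, the following are equivalent.*

(a) *The subspace $L$ is $w^*$-extensible in $Z$.*

(b) *Formula (5.2) holds whenever $X$ is a Banach space, $f:X\to Z$ is strictly differentiable at $\bar x$ and RMR around it, $\nabla f(\bar x)(X)=L$, and $f(\bar x)\in\Omega\subset Z$.*

(c) *Formula (5.2) holds for the inclusion $f:L\to Z$, the point $\bar x=0$, and every closed set $\Omega\subset L$ containing $0$.*

**PROOF.** Implication (a)$\Rightarrow$(b) is [12, Theorem 3.8], and (b)$\Rightarrow$(c) is immediate. Assume (c). We may suppose that $L$ is infinite dimensional. Let $(v_k)$ be weak\* null in $L^*$.

Choose $e\in L$ and $e^*\in Z^*$ with $\langle e^*,e\rangle=1$. Put $L_0:=L\cap\ker e^*$, and let $\pi:L\to L_0$ be the projection along $e$. Choose $x_0\in L_0$ and $v\in L^*$ with $\langle v,x_0\rangle=1$. Define

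$$M_k:=L_0\cap\ker(v+v_k),\qquad \Omega:=L_0\cup\bigcup_{k=1}^\infty\Big(M_k+\frac ek\Big). \tag{5.3}$$

The functional $e^*$ equals $1/k$ on $M_k+e/k$ and vanishes on $L_0$. It follows that $\Omega$ is closed and coincides with $M_k+e/k$ near each point of that affine subspace. Thus $(v+v_k)\circ\pi$ is a $0$-normal to $\Omega$ at $e/k$ in the space $L$. Consequently, $v\circ\pi$ is a limiting normal at $0$ in $L$.

By (c), there are $z^*\in Z^*$ extending $v\circ\pi$, numbers $\varepsilon_j\downarrow0$, points $z_j\to0$ in $\Omega$, and functionals $z_j^*\in\widehat N_{\varepsilon_j}(z_j;\Omega)\subset Z^*$ converging weak\* to $z^*$. If $z_j\in L_0$, then $\|z_j^*|_{L_0}\|\le\varepsilon_j$. This can occur only finitely often, since $\langle z_j^*,x_0\rangle\to1$. We may therefore assume that $z_j\in M_{k_j}+e/k_j$. As $z_j\to0$, we may also assume that $(k_j)$ is strictly increasing.

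Now $\|z_j^*|_{M_{k_j}}\|\le\varepsilon_j$. By the Hahn–Banach theorem, there are $u_j^*\in Z^*$ vanishing on $M_{k_j}$ with $\|u_j^*-z_j^*\|\le\varepsilon_j$. For suitable scalars $t_j$,

$$u_j^*|_{L_0}=t_j(v+v_{k_j})|_{L_0}. \tag{5.4}$$

Evaluation at $x_0$ gives $t_j\to1$. For large $j$, the functionals $w_j^*:=t_j^{-1}u_j^*-z^*$ agree with $v_{k_j}$ on $L_0$, and they form a weak\* null sequence. Therefore

$$w_j^*+\big(\langle v_{k_j},e\rangle-\langle w_j^*,e\rangle\big)e^* \tag{5.5}$$

is a weak\* null sequence of extensions of $v_{k_j}$. This proves (a). $\square$

By [12, Theorem 2.2], the derivative of a mapping that is Fréchet differentiable at a point and RMR around it has closed range. Theorem 5.1 and Corollary 4.6 thus yield the following conclusion.

**COROLLARY 5.2.** *A Banach space $Z$ is $w^*$-extensible if and only if (5.2) holds for every mapping $f$ from a Banach space into $Z$ that is strictly differentiable at $\bar x$ and RMR around it, and for every set $\Omega$ containing $f(\bar x)$. In particular, the formula always holds for such mappings into either of the spaces $Y$ and $Y'$ of Corollary 4.6, although their dual balls are not weak\* sequentially compact. It fails for some linear isometric embedding into $Y\times Y'$ and some closed set $\Omega$.*
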